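\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

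\title{Blind denoising learns spherical Gaussian mixtures\\ with unknown variances in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample from a mixture of $k$ spherical Gaussians with unequal variances is a signal of entropy at most $\log k$, corrupted by noise whose level is not revealed. Kadkhodaie, Pooladian, Chewi and Simoncelli showed that, in high dimension, a noisy signal of low intrinsic dimension discloses its own noise level. We use this principle to learn every mixture of $k$ spherical Gaussians in $\R^d$ to total variation error $\eps$ with $\poly(d,k,1/\eps)$ samples and time. Nothing is assumed about the weights, the means or the variances. The earlier bounds known to us are superpolynomial in $k$, unless the components have equal variances and are either well separated or confined to a small ball. We deduce polynomial-time clustering at the optimal separation $(\sigma_i+\sigma_j)\sqrt{\log k}$, and an extension to data of low intrinsic dimension under an unknown, signal-dependent noise level. If instead each coordinate has its own unknown noise level, the problem is at least as hard as detecting sparse parities with noise.
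\end{abstract}

\section{Introduction}
Mixtures of spherical Gaussians are among the oldest models of clustered data. We observe independent samples from
\begin{align}\label{eq:mixture}
p=\sum_{j=1}^k w_j\,\cN(\mu_j,\sigma_j^2I_d)\,,
\end{align}
with unknown weights, means and variances, and we want a density within total variation distance $\eps$ of $p$. Polynomially many samples suffice \citep{Sur14}. The question is whether polynomial time does. For a common variance, \citet{DK20} and \citet{GKL24} gave quasi-polynomial algorithms, and \citet{DK24} reached polynomial time when all means lie within $O(\sqrt{\log k})$ standard deviations of one point.

The natural statistics for this problem are moment tensors of order about $\log k$, which are too large to write down. They can be compressed one factor at a time \citep{LL22}, provided that certain moment matrices are (a) positive semidefinite, so that no component is cancelled by the others, and (b) of low rank. Both properties come from subtracting the noise exactly.

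To see what goes wrong with unequal variances, split a sample $X$ into two views
\begin{align}\label{eq:split}
X^\pm=X\pm\sqrt u\,Z\,,\qquad Z\sim\cN(0,I)\,.
\end{align}
Within component $j$, the views have correlation $r_j=(\sigma_j^2-u)/(\sigma_j^2+u)$. If every $r_j$ vanishes, then for any feature map $G$ the matrix
\begin{align}\label{eq:twoview}
M=\E\bigl[G(X^+)\,G(X^-)^\top\bigr]
\end{align}
is positive semidefinite and has rank at most $k$. A component with $\sigma_j^2<u$ destroys (a), and one with $\sigma_j^2>u$ destroys (b). No single $u$ suits all samples, and the samples do not come labelled with their variances.

A blind denoiser is in the same position. \citet[Section 3.4]{KPCS26} explained why it succeeds: if the clean data have intrinsic dimension $\mathsf k$, defined as a log-covering number, then one noisy sample determines its noise level to relative error about $d^{-1/2}+\mathsf k/d$. For \eqref{eq:mixture}, $\mathsf k$ is about $\log k$.

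In this work, we show that an approximate form of (b) survives a much larger relative error, about $(\log k/d)^{1/4}$. A sample therefore reveals its noise level far more precisely than compression requires. We use the margin to discard, almost without mistakes, all samples whose noise level is wrong. When $d$ is too small for this, it is logarithmic, and no compression is needed.

\subsection*{Contributions}
Our main result is a $\poly(d,k,1/\eps)$ algorithm for every mixture of the form \eqref{eq:mixture} (Theorem~\ref{thm:main}). It needs no separation, no lower bound on the weights, and no bound on the range of the means or variances. Its output is an explicit probability density, though not itself a mixture of $k$ Gaussians.

Two consequences follow. Corollary~\ref{cor:cluster} clusters in polynomial time at the optimal separation, with unequal variances. This gives an efficient algorithm at the threshold identified by \citet{RV17}. Corollary~\ref{cor:intrinsic} treats continuous mixtures of low intrinsic dimension. Finally, Proposition~\ref{prop:hard} shows why it matters that all coordinates of a sample share one noise level.

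\subsubsection*{Notation}
We write $\gamma_{\mu,v}$ for $\cN(\mu,vI_d)$ and its density, and set $v_j\defeq\sigma_j^2>0$ and $\gamma_j\defeq\gamma_{\mu_j,v_j}$. The Schatten $4$-norm is $\|\cdot\|_{S_4}$. Constants in $O(\cdot)$ are absolute. Throughout, $L$ is a parameter with $d,k\le e^L$ and $L\ge L_0$, where $L_0$ is an absolute constant chosen after all others. A procedure is \emph{efficient} if it uses $e^{O(L)}$ samples and operations. We work in exact real arithmetic, with elementary functions, Gaussian and uniform draws, and symmetric eigendecompositions as polynomial-time primitives. Every step uses fresh samples.

\section{Preliminaries on the hypothesis class}
\subsection{Frames}
Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $\cN(0,1)$. Put $J\defeq\lceil90L\rceil$ and $h\defeq(h_0,\dots,h_J)^\top$.

\begin{definition}\label{def:frame}
A \emph{frame} consists of a center $c\in\R^d$, a variance $v>0$, and matrices $P_1,\dots,P_d$ with orthonormal rows, of sizes such that
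\begin{align*}
W_0\defeq1\,,\qquad W_a\defeq P_a\,(W_{a-1}\otimes I_{J+1})
\end{align*}
is defined. Its functions are the entries of
\begin{align*}
\Phi(x)\defeq\sqrt{\gamma_{c,v}(x)}\;W_d\bigotimes_{a=1}^d h\Bigl(\frac{x_a-c_a}{\sqrt v}\Bigr)\,.
\end{align*}
\end{definition}
Each $W_a$ has orthonormal rows, so these functions are orthonormal in $L^2(\R^d)$. We denote their span by $\spn\Phi$. In all our frames the $P_a$ have size $e^{O(L)}$. The matrices $W_a$ are never stored.

\subsection{Densities and scores}\label{sec:scores}
If $A\succeq0$, then $\Phi^\top A\Phi$ is nonnegative and has integral $\tr A$. It can be evaluated efficiently by applying $P_1,\dots,P_d$ in turn. For a product function $g(x)=\prod_ag_a(x_a)$, we have $\int g\,\Phi\Phi^\top=B_d$, where
\begin{align*}
B_0=1\,,\qquad B_a=P_a\Bigl(B_{a-1}\otimes\E_{z\sim\cN(0,1)}\bigl[g_a(c_a+\sqrt v z)\,h(z)h(z)^\top\bigr]\Bigr)P_a^\top\,.
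\end{align*}
When $g$ is a Gaussian kernel or one of its partial derivatives, the expectations are one-dimensional Gaussian moments. Hence Gaussian convolutions of $\Phi^\top A\Phi$, and their gradients, can be computed exactly and efficiently.

\subsection{Related work}
The algorithms of \citet{FOS06} and \citet{Sur14} allow unequal variances and take time exponential in a power of $k$. For separated components, \citet{VW04} obtained polynomial time at separation about $k^{1/4}$. Separation $\sqrt{\log k}$ is the threshold for polynomial sample complexity in parameter estimation \citep{RV17}. The methods of \citet{DKS18}, \citet{HL18} and \citet{KSS18} approach or reach it in quasi-polynomial time. \citet{LL22} achieved polynomial time at separation $(\log k)^{1/2+c}$ for a common variance. For general covariances, density estimation is hard in the statistical query model \citep{DKS17} and under lattice assumptions \citep{BRST21}. To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time guarantee for \eqref{eq:mixture}.

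Several of our tools are borrowed. The split \eqref{eq:split} is known as data fission \citep{LDWR25}. Iterated compression of moment tensors is due to \citet{LL22} and \citet{DK24}. We compress along coordinates, as is done in the tomography of matrix product states \citep{Cra10,Bak25}. Our reweighting step is the filter of robust statistics \citep{DKKLMS16}, and our hypotheses are positive semidefinite models \citep{MBR20}. Refreshing approximate centers by denoising along a decreasing noise schedule is an idea of \citet{GKL24}.

Concentration of distances has long been used to tell Gaussians of different radii apart \citep{AK05,Sur14}. The single-sample view of the noise level that we follow is that of \citet{KPCS26}; see also \citet{Shen26}. Those two works estimate the noise level with the law of the signal given. Here that law is the object to be learned. What we add is a test for the noise level that needs only one approximate center, and a proof that its accuracy is enough for compression.

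\section{Theoretical contributions}
We first learn one component $i$, in the presence of all the others, from a hint $(c,v)$. The proofs are collected in the appendix. The temporary assumptions are as follows.
\begin{description}
\item[(A1)] The component is \emph{heavy}: $w_i\ge e^{-L}$.
\item[(A2)] Its variance is known: $v_i=v$.
\item[(A3)] Its mean is roughly known: $\|\mu_i-c\|^2\le200Lv$.
\end{description}
Section~\ref{sec:denoise} removes \textbf{(A3)}, and Section~\ref{sec:main} removes the other two. The remaining components are arbitrary throughout.

\subsection{Testing the noise level of a single sample}\label{sec:gate}
Normalize $c=0$ and $v=1$. The statistic $\|x\|^2/d$ exposes samples from wider components. A narrower component can imitate the correct value by lying far from the origin, but then its samples have large inner products with each other. Given reference samples $y_1,\dots,y_n\sim p$, we therefore define
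\begin{align}\label{eq:gate}
\begin{split}
T&\defeq\bigl\{x:\bigl|\|x\|^2-d\bigr|\le\rho d/4\bigr\}\,,\\
S&\defeq\bigl\{x\in T:\langle x,y_l\rangle\le\rho d/8\text{ for every }l\text{ with }y_l\in T\bigr\}\,.
\end{split}
\end{align}

\begin{lemma}\label{lem:gate}
There is an absolute constant $C$ with the following property. Let $\rho,\eta\in(0,1/2]$ and $n=\lceil2\eta^{-1}\log(k/\eta)\rceil$. Suppose that $v_i=1$ and $\rho^2d\ge C\,(\|\mu_i\|^2+\log(k/\eta))$. With probability at least $1-\eta$,
\begin{align*}
\gamma_i(S)\ge1-\eta\,,\qquad\text{and}\qquad w_j\gamma_j(S)\le\eta\quad\text{whenever }|v_j-1|>\rho\,.
\end{align*}
\end{lemma}

The next lemma says how much error in the noise level the matrix \eqref{eq:twoview} tolerates. It holds for every feature map, so it does not matter if $S$ cuts through some of the components.

\begin{lemma}\label{lem:views}
Let $X^+,X^-$ be jointly Gaussian, each with law $\gamma_{\mu,b}$, and with cross-covariance $rbI$, where $0\le r<1$. For every bounded measurable vector-valued $G$, the matrix $M$ in \eqref{eq:twoview} satisfies
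\begin{align*}
M\succeq\E[G(X^+)]\,\E[G(X^+)]^\top\,,\qquad
\|M\|_{S_4}\le(1-r^4)^{-d/4}\,\bigl\|\E[G(X^+)G(X^+)^\top]\bigr\|_{\op}\,.
\end{align*}
\end{lemma}

Take $\rho=(L/d)^{1/4}$. For $r\le\rho$, Lemma~\ref{lem:views} gives an approximate rank of $e^{O(L)}$. Meanwhile Lemma~\ref{lem:gate} allows $\eta$ to be as small as $e^{-\Omega(\sqrt{Ld})}$, which beats any fixed power of that rank once $d/L$ is large.

\subsection{Compression, one coordinate at a time}\label{sec:sweep}
The Hermite coefficients of $\sqrt{\gamma_i/\gamma_{0,1}}$ form a tensor product over the coordinates. Its factors are proportional to the expectations, under a view of component $i$, of
\begin{align}\label{eq:features}
\phi_s(x)\defeq(\sqrt b/2)^s\,h_s(x/\sqrt b)\,,\qquad\phi\defeq(\phi_0,\dots,\phi_J)^\top\,,
\end{align}
where $b$ is the variance of the view. Algorithm~\ref{alg:sweep} appends one coordinate at a time and projects onto the leading eigenvectors of \eqref{eq:twoview}. Its parameters $\Lambda,N,B,1/\eta$ are all $e^{O(L)}$ and are specified in \eqref{eq:params}.

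\begin{algorithm}[t]
\caption{Building a frame (for $c=0$, $v=1$ and large $d/L$)}\label{alg:sweep}
\begin{algorithmic}
\STATE Set $\rho=(L/d)^{1/4}$, $u=1-\rho$, $b=1+u$, and split all samples by \eqref{eq:split}
\STATE Build $S$ by \eqref{eq:gate} from samples of $X^+/\sqrt b$, with parameters $\rho/2$ and $\eta$
\FOR{$a=1,\dots,d$}
\STATE Let $F(x)=(W_{a-1}\otimes I)\bigotimes_{l\le a}\phi(x_l)$
\STATE Let $\omega(x)=\mathbf 1\{x/\sqrt b\in S,\ \|F(x)\|^2\le B\}$
\WHILE{a fresh estimate of $\E[(\omega FF^\top)(X^+)]$ has an eigenvalue above $3\Lambda/2$}
\STATE With $e$ its top unit eigenvector, update $\omega\gets\omega\cdot(1-\langle e,F\rangle^2/B)$
\STATE Leave the loop if more than $B/\Lambda$ updates have been made
\ENDWHILE
\STATE Form a symmetric estimate $\widehat M$ of \eqref{eq:twoview} with $G=\omega F$
\STATE Let the rows of $P_a$ be the top $N$ eigenvectors of $\widehat M$ (all of them, if fewer)
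\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
There is an efficient procedure which, given $(c,v)$, returns a frame with that center and variance. Under \textbf{(A1)}--\textbf{(A3)}, with probability at least $1-e^{-4L}$,
\begin{align}\label{eq:close}
\dist_{L^2}\bigl(\sqrt{\gamma_i},\,\spn\Phi\bigr)\le2e^{-2L}\,.
\end{align}
\end{proposition}

\subsection{Fitting and denoising}\label{sec:denoise}
We say that a frame \emph{captures} component $i$ if
\begin{align*}
\|\mu_i-c\|^2\le200Lv\,,\qquad|v_i/v-1|\le\frac1{2d}\,,\qquad\dist_{L^2}\bigl(\sqrt{\gamma_i},\spn\Phi\bigr)\le e^{-L}\,.
\end{align*}
Given frames $\Phi_1,\dots,\Phi_m$, we fit a density $\sum_l\Phi_l^\top A_l\Phi_l$ by maximum likelihood, which is a convex problem.

\begin{proposition}\label{prop:fit}
Given $m=e^{O(L)}$ frames with centers $c^{(l)}$ and variances $v^{(l)}$, we can efficiently compute a density $\widehat p=\sum_l\Phi_l^\top A_l\Phi_l$, with $A_l\succeq0$, such that the following hold with probability at least $1-e^{-4L}$.
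\begin{enumerate}
\item[(a)] If the uncaptured components have total weight $\bar w$, then $\TV(\widehat p,p)=O\bigl(\sqrt{L(\bar w+e^{-L})}\bigr)$.
\item[(b)] Let $q\defeq\frac12\widehat p+\frac1{2m}\sum_l\gamma_{c^{(l)},v^{(l)}}$. Every heavy captured component has $\KL(\gamma_i\|q)\le\log(1/w_i)+6$.
\end{enumerate}
\end{proposition}
Part (b) holds however badly the other components are fitted. It is all that we need in order to denoise. Write $q_t\defeq q*\gamma_{0,t}$. For a sample $x$ and a variance estimate $\widehat v$, draw $t$ uniformly from $[0,\widehat v]$ and $y\sim\gamma_{x,t}$, and apply Tweedie's formula:
\begin{align}\label{eq:denoiser}
\mathsf D_q(x,\widehat v)\defeq y+(\widehat v+t)\,\nabla\log q_t(y)\,.
\end{align}
By Section~\ref{sec:scores}, this is efficiently computable.

\begin{lemma}\label{lem:denoise}
Let $q$ be as above, with $\KL(\gamma_{\mu,v}\|q)\le\kappa$, and let $|\widehat v/v-1|\le1/(2\sqrt d)$. For $x\sim\gamma_{\mu,v}$,
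\begin{align*}
\E\|\mathsf D_q(x,\widehat v)-\mu\|^2\le(24\kappa+1)\,v\,.
\end{align*}
\end{lemma}
The denoising error is governed by $\log(1/w_i)$. It depends neither on $d$ nor on the size of the frames. A denoised sample is therefore a good enough center for the same component at half the variance. The inner loop of Algorithm~\ref{alg:learn} starts with so much added noise that raw samples satisfy \textbf{(A3)}, and then halves the variance repeatedly.

\begin{proposition}\label{prop:anneal}
For a given $v$, the body of the outer loop of Algorithm~\ref{alg:learn} is efficient. Under \textbf{(A1)}--\textbf{(A2)}, with probability at least $1-e^{-3L}$, one of the frames that it keeps satisfies \textbf{(A3)} and \eqref{eq:close}.
\end{proposition}

\begin{algorithm}[t]
\caption{Learning a spherical Gaussian mixture}\label{alg:learn}
\begin{algorithmic}
\STATE From distances between samples, form a list $\mathcal V$ of variances (Appendix~\ref{app:main})
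\FOR{$v\in\mathcal V$}
\STATE Take $m=\lceil8Le^L\rceil$ samples from $p$ as centers
\FOR{$V=2^rv$, with $r=\lceil\log_2d\rceil,\dots,1,0$}
\STATE Use samples from $p*\gamma_{0,V-v}$ in this round (from $p$ if $V=v$)
\STATE Build a frame of variance $V$ at each center (Proposition~\ref{prop:sweep})
\STATE Fit $q$ to these frames (Proposition~\ref{prop:fit})
\STATE Replace the centers by $\mathsf D_q(x,V)$, for $m$ new samples $x$
\ENDFOR
\STATE Keep the frames of the last round
\ENDFOR
\STATE Fit $\widehat p$ to all kept frames, using samples from $p$, and return it
\end{algorithmic}
\end{algorithm}

\subsection{End-to-end learning guarantees}\label{sec:main}
Only one variance has to be known at a time, so it can be guessed from a list of polynomial size. Components that are not heavy have total weight at most $ke^{-L}$ and need not be captured.

\begin{theorem}\label{thm:main}
Given $k$, $\eps\in(0,1)$, and samples from any mixture \eqref{eq:mixture}, Algorithm~\ref{alg:learn} with $L=L_0+4\log(2dk/\eps)$ uses $\poly(d,k,1/\eps)$ samples and operations. It returns a probability density $\widehat p$, which can be evaluated in polynomial time, such that $\TV(\widehat p,p)\le\eps$ with probability at least $1-\eps$.
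\end{theorem}

\begin{corollary}\label{cor:cluster}
There are absolute constants $C,C_0$ with the following property. Suppose that all weights are at least a given $w>0$. In time $\poly(d,1/w,1/\eps)$, and with probability at least $1-\eps$, we can do the following.
\begin{enumerate}
\item[(a)] List $O(w^{-3}\log(2k/\eps))$ points, such that each $\mu_i$ is within $C\sigma_i\sqrt{\log(2/w)}$ of one of them.
\item[(b)] If $\|\mu_i-\mu_j\|\ge C_0\,(\sigma_i+\sigma_j)\sqrt{\log(2/(w\eps))}$ for all $i\ne j$, construct a classifier which, up to a permutation of the labels, errs with probability at most $\eps$ on each component.
\end{enumerate}
\end{corollary}

The theorem also applies to distributions of the kind on which blind denoisers are trained.

\begin{corollary}\label{cor:intrinsic}
There is an absolute constant $C$ with the following property. Let $Y=X+\sigma Z$, where $Z\sim\cN(0,I)$ is independent of $(X,\sigma)$. Suppose that $\sigma\in[\sigma_{\min},\sigma_{\max}]$, and that the support of $X$ is covered by $e^{\mathsf k}$ balls of radius $\sigma_{\min}(d+2)^{-C}$. The joint law of $(X,\sigma)$ is otherwise arbitrary and unknown. Given $\mathsf k$, $\sigma_{\max}/\sigma_{\min}$ and samples of $Y$, the law of $Y$ can be learned to total variation error $\eps$, with probability at least $1-\eps$, in time
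\begin{align*}
\poly\bigl(d,\,e^{\mathsf k},\,1/\eps,\,\log(2\sigma_{\max}/\sigma_{\min})\bigr)\,.
\end{align*}
\end{corollary}

\subsection{On the role of a shared noise level}\label{sec:hard}
Lemma~\ref{lem:gate} works because $d$ coordinates carry information about one variance. If each coordinate has its own variance, then signal in a few coordinates can pass for noise. The \emph{$r$-sparse noisy parity} problem is to distinguish the uniform law on $\{\pm1\}^d$ from the law with relative density $1+\frac12\prod_{a\in I}b_a$, for an unknown set $I$ of size $r$. The best known algorithms take time $d^{\Omega(r)}$ \citep[see][]{Val15}.

\begin{proposition}\label{prop:hard}
Suppose that some algorithm achieves the guarantee of Theorem~\ref{thm:main} for Gaussian mixtures whose components share one unknown diagonal covariance. Then there is a constant $C$, independent of $r$, such that $r$-sparse noisy parity is solvable in time $O_r(d^C)$ for every fixed $r$.
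\end{proposition}

\section{Conclusion}
Mixtures of spherical Gaussians can be learned in polynomial time with no assumption on their parameters. Unequal variances can be handled because a sample determines its noise level to relative accuracy $(L/d)^{1/2}$, while compression needs only $(L/d)^{1/4}$. The exponent in our running time is large, and we make no claim of practicality. We do not know whether the output can be made a mixture of exactly $k$ Gaussians in polynomial time.

\appendix
\section{Proofs for Section~\ref{sec:gate}}
\subsection{Proof of Lemma~\ref{lem:gate}}
Call a probability \emph{negligible} if it is $O(e^{-c'\rho^2d})$ for an absolute $c'>0$. For $C$ large, each negligible probability below is at most $\eta/(2n+2)$. We write $x=\mu_j+\sigma_jz$ with $z$ standard Gaussian, and use the usual Gaussian and $\chi^2$ tail bounds. Every $y\in T$ has $\|y\|^2\le2d$.

\emph{Component $i$.} We have $\|x\|^2=\|\mu_i\|^2+2\langle\mu_i,z\rangle+\|z\|^2$ and $\|\mu_i\|^2\le\rho^2d/C$, so $\gamma_i(T^c)$ is negligible. For fixed $y\in T$, the variable $\langle x,y\rangle$ is Gaussian with mean at most $\rho d\sqrt{2/C}\le\rho d/16$ and variance at most $2d$. It exceeds $\rho d/8$ with negligible probability. A union bound gives $\gamma_i(S)\ge1-\eta$, whatever the reference samples are.

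\emph{Wider components.} If $v_j>1+\rho$, then, since a centered ball has the largest Gaussian measure among its translates,
\begin{align*}
\gamma_j(T)\le\PP\Bigl(\|z\|^2\le\frac{1+\rho/4}{1+\rho}\,d\Bigr)\le\PP\bigl(\|z\|^2\le(1-\rho/2)\,d\bigr)\,,
\end{align*}
which is negligible.

\emph{Narrower components.} Let $v_j<1-\rho$. If $\|\mu_j\|^2\le\rho d/2$, then $x\in T$ forces
\begin{align*}
2\,|\langle\mu_j,z\rangle|+(1-\rho)(\|z\|^2-d)\ge\rho d/4\,,
\end{align*}
which has negligible probability.

Now let $\|\mu_j\|^2>\rho d/2$. We may assume that $w_j\gamma_j(T)>\eta$. Call $y$ a \emph{witness} if $y\in T$ and $\langle y,\mu_j\rangle\ge\rho d/4$. Under $\gamma_j$, the second condition fails with probability at most $e^{-\|\mu_j\|^2/8}$, which is negligible. Hence a sample from $p$ is a witness with probability at least $\eta/2$, and the reference samples include one except with probability $\eta/k$. For a fixed witness $y$ and $x\sim\gamma_j$, the variable $\langle x,y\rangle$ has mean at least $\rho d/4$ and variance at most $2d$. Thus $\gamma_j(S)$ is negligible. A union bound over $j$ finishes the proof. \qed

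\subsection{Proof of Lemma~\ref{lem:views}}
Let $U_r$ be the Ornstein--Uhlenbeck operator on $L^2(\gamma_{\mu,b})$, which multiplies the Hermite polynomial of multi-index $\beta$ by $r^{|\beta|}$. By Mehler's formula, $\E[f(X^+)g(X^-)]=\langle f,U_rg\rangle$. Hence $M=Q^*U_rQ$, where $Qe\defeq\langle e,G(\cdot)\rangle$. Since $r\ge0$, the operator $U_r$ dominates the projection onto constants, which gives the first claim. For the second, $\|M\|_{S_4}\le\|Q\|_{\op}^2\|U_r\|_{S_4}$, while $Q^*Q=\E[G(X^+)G(X^+)^\top]$ and
\begin{align*}
\|U_r\|_{S_4}^4=\sum_\beta r^{4|\beta|}=(1-r^4)^{-d}\,.\tag*{\qed}
\end{align*}

\section{Proof of Proposition~\ref{prop:sweep}}
Normalize $c=0$ and $v=1$, and write $\mu\defeq\mu_i$, with coordinates $\mu^{(a)}$. Thus $\|\mu\|^2\le200L$. Set
\begin{align}\label{eq:params}
\begin{gathered}
\xi=e^{-3L}\,,\qquad\Lambda_0=e^{200L}\,,\qquad\delta=\frac{\xi^2}{12\Lambda_0}\,,\qquad\Lambda=\frac{\Lambda_0}\delta\,,\qquad\theta=\frac{e^{-L}\xi^2}6\,,\\
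N=\bigl\lceil(4k\Lambda/\theta)^4e^{2L}\bigr\rceil\,,\qquad B=N(J+1)\Lambda\,,\qquad\eta=\frac\theta{4kB}\,.
\end{gathered}
\end{align}
All of these and their reciprocals are $e^{O(L)}$, and $\eta\le\delta$. With $\rho=(L/d)^{1/4}$ we have $(\rho/2)^2d=\sqrt{Ld}/4$. We can therefore fix an absolute constant $K\ge16$ such that $d\ge KL$ implies
\begin{align}\label{eq:margin}
(\rho/2)^2d\ge C\,\bigl(200L+\log(k/\eta)\bigr)\,,
\end{align}
where $C$ is the constant of Lemma~\ref{lem:gate}. Note that \eqref{eq:params} does not depend on $K$.

\subsection{Truncation and low dimensions}
Let $\psi_s(m)\defeq(m/2)^s/\sqrt{s!}$ and $\psi\defeq(\psi_0,\dots,\psi_J)^\top$. The generating function of the Hermite polynomials gives
\begin{align}\label{eq:expansion}
\sqrt{\gamma_i(x)}=\sqrt{\gamma_{0,1}(x)}\;e^{-\|\mu\|^2/8}\sum_\beta\prod_{a=1}^d\psi_{\beta_a}(\mu^{(a)})\,h_{\beta_a}(x_a)\,.
\end{align}
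The squared coefficients are the joint probabilities of independent Poisson variables with means $(\mu^{(a)})^2/4$. Their sum is Poisson with mean at most $50L$. Hence the terms with $|\beta|>J$ have total squared norm at most
\begin{align}\label{eq:tail}
e^{50(e-1)L-J}\le e^{-4L}\,.
\end{align}

If $d<KL$, let $P_a$ select the multi-indices $(\beta_1,\dots,\beta_a)$ whose sum is at most $J$. There are at most $2^{d+J}=e^{O(L)}$ of them, and \eqref{eq:tail} proves \eqref{eq:close}. From now on, $d\ge KL$ and we run Algorithm~\ref{alg:sweep}. Then $\rho\le1/2$ and $3/2\le b\le2$.

\subsection{One step of the compression}
Write $\E_j$ for expectation given that $X$ comes from component $j$. Functions without an argument are evaluated at $X^+$.

\emph{The good event.} The law of $X^+/\sqrt b$ is a spherical mixture with variances $(v_j+u)/b$. Let $\mathcal I\defeq\{j:|v_j-1|\le\rho\}$. For $j\notin\mathcal I$ we have $|(v_j+u)/b-1|>\rho/2$. By \eqref{eq:margin} and Lemma~\ref{lem:gate}, except with probability $\eta$,
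\begin{align}\label{eq:gated}
\PP_i(X^+/\sqrt b\notin S)\le\delta\,,\qquad w_j\,\PP_j(X^+/\sqrt b\in S)\le\eta\quad(j\notin\mathcal I)\,.
\end{align}
The algorithm estimates $e^{O(L)}$ matrices, each the mean of a random matrix of Frobenius norm at most $B$. By Chebyshev's inequality, $e^{O(L)}$ samples make all the estimates accurate to $\theta/4$ in operator norm, except with probability $e^{-5L}$. We work on the intersection of these events, which has probability at least $1-e^{-4L}$.

Fix a step $a$, and put
\begin{align*}
\Psi_a\defeq\bigotimes_{l\le a}\psi(\mu^{(l)})\,,\qquad z_a\defeq(W_{a-1}\otimes I)\Psi_a\,.
\end{align*}
The feature map $F$ takes values in dimension at most $N(J+1)$.

\medskip\noindent\textbf{Claim 1.} \emph{$\E_iF=z_a$ and $\E_i[FF^\top]\preceq\Lambda_0I$.}

\smallskip\noindent\textbf{Proof of Claim 1.} Under $\E_i$, we have $X^+\sim\gamma_{\mu,b}$. The first assertion follows from \eqref{eq:features}, independence of the coordinates, and $\E\,h_s(m+z)=m^s/\sqrt{s!}$ for $z\sim\cN(0,1)$.

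For a unit vector $e$, the tensor $(W_{a-1}\otimes I)^\top e$ has norm one. Hence $\langle e,F(x)\rangle=(U_\tau f)(x/\sqrt b)$, where $\|f\|_{L^2(\gamma_{0,1})}=1$ and $\tau=\sqrt b/2\le1/\sqrt2$. Gaussian hypercontractivity \citep{Nel73} states that $\|U_\tau f\|_{L^3}\le\|f\|_{L^2}$ for such $\tau$. The density of $\gamma_{\mu/\sqrt b,1}$ relative to $\gamma_{0,1}$ has $L^3$ norm $e^{\|\mu\|^2/b}$. By H\"older's inequality, $\E_i\langle e,F\rangle^2\le e^{\|\mu\|^2/b}\le\Lambda_0$. \qed

\medskip\noindent\textbf{Claim 2.} \emph{The map $G=\omega F$ satisfies $\E[GG^\top]\preceq2\Lambda I$ and $\|\E_iG-z_a\|\le\xi/2$.}

\smallskip\noindent\textbf{Proof of Claim 2.} The weight $\omega$ stays in $[0,1]$. Initially $\E_i(1-\omega)\le2\delta$, by \eqref{eq:gated} and because
\begin{align*}
\PP_i(\|F\|^2>B)\le N(J+1)\Lambda_0/B=\delta\,.
\end{align*}
An update occurs only if $\E[\omega\langle e,F\rangle^2]\ge\Lambda$, so it lowers $\E\omega$ by at least $\Lambda/B$. There are thus at most $B/\Lambda$ updates, and the loop ends through its eigenvalue test. At that point $\E[GG^\top]\preceq\E[\omega FF^\top]\preceq2\Lambda I$.

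By Claim 1, each update lowers $\E_i\omega$ by at most $\Lambda_0/B$. So at the end $\E_i(1-\omega)\le3\delta$. For any unit vector $e$, the Cauchy--Schwarz inequality gives $|\E_i[(1-\omega)\langle e,F\rangle]|\le\sqrt{3\delta\Lambda_0}=\xi/2$. \qed

\medskip\noindent\textbf{Claim 3.} \emph{$\|(I-P_a^\top P_a)z_a\|\le\xi$.}

\smallskip\noindent\textbf{Proof of Claim 3.} Let $M_j\defeq\E_j[G(X^+)G(X^-)^\top]$ and $M_{\mathcal I}\defeq\sum_{j\in\mathcal I}w_jM_j$. By \eqref{eq:gated}, $\|w_jM_j\|_{\op}\le B\eta$ for $j\notin\mathcal I$. Therefore
\begin{align}\label{eq:Mhat}
\|\widehat M-M_{\mathcal I}\|_{\op}\le\theta/4+kB\eta=\theta/2\,.
\end{align}
For $j\in\mathcal I$, the correlation $r_j=(v_j-u)/(v_j+u)$ lies in $[0,\rho]$. Claim 2 gives $w_j\E_j[GG^\top]\preceq2\Lambda I$. Since $i\in\mathcal I$ and $\rho^4d=L$, Lemma~\ref{lem:views} yields
\begin{align*}
M_{\mathcal I}\succeq w_i\,(\E_iG)(\E_iG)^\top\,,\qquad\|M_{\mathcal I}\|_{S_4}\le2k\Lambda\,(1-\rho^4)^{-d/4}\le2k\Lambda e^{L/2}\,.
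\end{align*}
By the choice of $N$, all eigenvalues of $M_{\mathcal I}$ after the $N$-th are at most $\theta/2$. By \eqref{eq:Mhat}, those of $\widehat M$ are at most $\theta$. For a unit vector $e$ in the kernel of $P_a$, it follows that
\begin{align*}
e^{-L}\langle e,\E_iG\rangle^2\le\langle e,M_{\mathcal I}e\rangle\le3\theta/2=e^{-L}\xi^2/4\,.
\end{align*}
Together with Claim 2, this gives $|\langle e,z_a\rangle|\le\xi$. \qed

\subsection{Summing the errors}
Let $\Pi_a\defeq W_a^\top W_a$. Then
\begin{align*}
(\Pi_{a-1}\otimes I-\Pi_a)\Psi_a=(W_{a-1}\otimes I)^\top(I-P_a^\top P_a)z_a\,,
\end{align*}
which has norm at most $\xi$. Tensor this identity with the remaining factors of $\Psi_d$, and sum over $a$. Every factor has norm at least $\psi_0=1$, so
\begin{align*}
\|\Psi_d-\Pi_d\Psi_d\|\le\xi\sum_{a=1}^d\prod_{l>a}\|\psi(\mu^{(l)})\|\le d\xi\,\|\Psi_d\|\le e^{-2L}\,\|\Psi_d\|\,.
\end{align*}
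The tensor $e^{-\|\mu\|^2/8}\Psi_d$ has norm at most one. It consists of the coefficients in \eqref{eq:expansion} with all $\beta_a\le J$, and the other coefficients have norm at most $e^{-2L}$ by \eqref{eq:tail}. This proves \eqref{eq:close}.

The sizes of all matrices and the lengths of all loops are $e^{O(L)}$ on every input, whether or not \textbf{(A1)}--\textbf{(A3)} hold. So the procedure is efficient. \qed

\section{Proofs for Section~\ref{sec:denoise}}
\subsection{Proof of Proposition~\ref{prop:fit}}
Let $H(x)$ be the block-diagonal matrix with blocks $\Phi_l(x)\Phi_l(x)^\top$, and let $D=e^{O(L)}$ be its size. Its trace is positive almost everywhere. Let $\mathcal A$ be the convex set of symmetric matrices $A$ with the same block structure, $\tr A=1$, and $A\succeq e^{-L}I/D$. For $A\in\mathcal A$, the function $f_A\defeq\tr(AH)$ is a probability density, and
\begin{align}\label{eq:ratio}
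\frac1{De^L}\le\frac{f_A}{\tr H}\le1\,.
\end{align}
The loss $A\mapsto-\log(f_A(x)/\tr H(x))$ is therefore bounded, convex, and $De^L$-Lipschitz in the Frobenius norm. The set $\mathcal A$ has diameter at most $2$, and projection onto it is computed by an eigendecomposition.

For convex $\Gamma$-Lipschitz losses on a set of diameter $\Delta$, the average of $n$ projected stochastic gradient iterates has expected excess risk $O(\Gamma\Delta/\sqrt n)$ \citep{NJLS09}. Take $n=e^{O(L)}$ and let $\widehat p$ be the resulting density. By Markov's inequality, with probability at least $1-e^{-4L}$,
\begin{align}\label{eq:mle}
\int\log(f_A/\widehat p)\dd p\le e^{-L}\qquad\text{for all }A\in\mathcal A\,.
\end{align}

Suppose that component $i$ is captured by some frame. The normalized projection $g_i$ of $\sqrt{\gamma_i}$ onto the span of that frame has $\TV(g_i^2,\gamma_i)\le\|g_i-\sqrt{\gamma_i}\|_{L^2}\le2e^{-L}$. Thus
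\begin{align*}
f_i\defeq(1-e^{-L})\,g_i^2+e^{-L}f_{I/D}
\end{align*}
is of the form $f_A$ with $A\in\mathcal A$, and $\TV(f_i,\gamma_i)\le3e^{-L}$.

\emph{Part (a).} Let $f^\star\defeq\sum_{i\text{ captured}}w_if_i+\bar wf_{I/D}$. Then $\TV(f^\star,p)\le\bar w+3e^{-L}$. By \eqref{eq:ratio}, $|\log(f^\star/\widehat p)|\le\log(De^L)=O(L)$. Changing the measure in \eqref{eq:mle} from $p$ to $f^\star$ gives
\begin{align*}
\KL(f^\star\|\widehat p)\le e^{-L}+O(L)\,(\bar w+3e^{-L})\,.
\end{align*}
Pinsker's inequality and the triangle inequality finish the proof.

\emph{Part (b).} Let $s\defeq w_i/2$ and apply \eqref{eq:mle} to $(1-s)\widehat p+sf_i$. The ratio of this density to $\widehat p$ is at least $(1-s)(1+sf_i/\widehat p)$. Since $p\ge w_i\gamma_i$ and $\log(1-s)\ge-w_i$,
\begin{align*}
\int\log(1+sf_i/\widehat p)\dd\gamma_i\le\frac{e^{-L}+w_i}{w_i}\le2\,.
\end{align*}
On the set where $f_i\ge\gamma_i/2$, we have
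\begin{align*}
\log(\gamma_i/q)\le\log(4f_i/\widehat p)\le\log(8/w_i)+\log(1+sf_i/\widehat p)\,.
\end{align*}
The complement has $\gamma_i$-probability at most $6e^{-L}$. There we use $\log(\gamma_i/q)\le\log(2m)+\log(\gamma_i/\gamma_{c,v})$, where $(c,v)$ belongs to the capturing frame. At $x=\mu_i+\sigma_iz$,
\begin{align*}
\log\frac{\gamma_i(x)}{\gamma_{c,v}(x)}=-\frac d2\log\frac{v_i}v+\Bigl(\frac{v_i}v-1\Bigr)\frac{\|z\|^2}2+\frac{\|\mu_i-c\|^2}{2v}+\frac{\sigma_i\langle\mu_i-c,z\rangle}v\,,
\end{align*}
which has $L^2(\gamma_i)$ norm $O(L)$. By the Cauchy--Schwarz inequality, the complement contributes $O(Le^{-L/2})\le1$. In total, $\KL(\gamma_i\|q)\le\log(8/w_i)+3\le\log(1/w_i)+6$. \qed

\subsection{Proof of Lemma~\ref{lem:denoise}}
For laws with finite second moments, the relative de Bruijn identity \citep[see][]{Ver10} states that
\begin{align*}
\partial_t\KL(\gamma_{\mu,v+t}\|q_t)=-\frac12\int\Bigl\|\nabla\log\frac{q_t}{\gamma_{\mu,v+t}}\Bigr\|^2\dd\gamma_{\mu,v+t}\,.
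\end{align*}
The divergence on the left stays in $[0,\kappa]$. So the integral on the right, averaged over $t\in[0,\widehat v]$, is at most $2\kappa/\widehat v$. Given $t$, we have $y\sim\gamma_{\mu,v+t}$ and
\begin{align*}
\mathsf D_q(x,\widehat v)-\mu=(\widehat v+t)\,\nabla\log\frac{q_t}{\gamma_{\mu,v+t}}(y)+\frac{v-\widehat v}{v+t}\,(y-\mu)\,.
\end{align*}
The first term has mean square at most $8\kappa\widehat v\le12\kappa v$. The second has mean square at most $(v-\widehat v)^2d/v\le v/4$. Twice their sum is at most $(24\kappa+1)v$. \qed

\subsection{Proof of Proposition~\ref{prop:anneal}}
In the round with variance $V$, the samples come from a spherical mixture with the original weights and means, in which component $i$ has variance $V$. We show by induction that each round starts with a center $c$ satisfying $\|c-\mu_i\|^2\le200LV$.

In the first round $V\ge dv$. A sample from $p$ lies within squared distance $2dv$ of $\mu_i$ with probability at least $e^{-L}/2$. So one of the $m$ initial centers does, except with probability $e^{-4L}$.

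Suppose that a round starts with such a center. By Proposition~\ref{prop:sweep}, its frame satisfies \eqref{eq:close} for $\gamma_{\mu_i,V}$, and hence captures that component. Proposition~\ref{prop:fit}(b) gives $\KL(\gamma_{\mu_i,V}\|q)\le L+6\le2L$. By Lemma~\ref{lem:denoise} and Markov's inequality, each new center lies within squared distance $98LV\le200L\cdot V/2$ of $\mu_i$ with probability at least $e^{-L}/2$. Again one of the $m$ centers does, except with probability $e^{-4L}$.

There are $O(L)$ rounds, each with failure probability at most $3e^{-4L}$. The last has $V=v$, which gives the claim. \qed

\section{Proofs for Sections~\ref{sec:main} and \ref{sec:hard}}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For independent $x,x'\sim\gamma_i$, the statistic $\widehat v\defeq\|x-x'\|^2/(2d)$ has the law of $v_i\chi^2_d/d$. There is an absolute $c_0>0$ such that
\begin{align}\label{eq:pair}
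\PP\bigl(|\widehat v/v_i-1|\le1/(2\sqrt d)\bigr)\ge c_0\qquad\text{for all }d\ge1\,,
\end{align}
because this probability is positive for each $d$ and has a positive limit. Compute $\widehat v$ for $\lceil4Le^{2L}/c_0\rceil$ pairs of samples from $p$. For each heavy $i$, one of these values is as accurate as in \eqref{eq:pair}, except with probability $e^{-4L}$.

Let $n_\star=e^{O(L)}$ bound the number of samples used by one pass of the outer loop. This number does not depend on $\mathcal V$. Put $\zeta\defeq e^{-5L}/(dn_\star)$. Let $\mathcal V$ consist of geometric grids of ratio $1+\zeta$ covering the intervals $[\widehat v/2,2\widehat v]$. Then $|\mathcal V|=e^{O(L)}$, so the whole algorithm is efficient.

Fix a heavy $i$ and a value $v\in\mathcal V$ with $|v_i/v-1|\le\zeta$. Let $p'$ be $p$ with $v_i$ replaced by $v$. We have $\KL(\gamma_i\|\gamma_{\mu_i,v})=O(d\zeta^2)$, and hence
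\begin{align*}
\TV(p,p')=O(\zeta\sqrt d)\,,\qquad\|\sqrt{\gamma_i}-\sqrt{\gamma_{\mu_i,v}}\|_{L^2}=O(\zeta\sqrt d)\,.
\end{align*}
By the first bound, the samples used in the pass for $v$ can be coupled to samples from $p'$ so that all agree, except with probability $e^{-4L}$. Proposition~\ref{prop:anneal} applies to $p'$. By the second bound, the frame that it provides captures component $i$ of $p$.

A union bound shows that all heavy components are captured, except with probability $3ke^{-3L}$. Then $\bar w\le ke^{-L}$. By Proposition~\ref{prop:fit}(a), with overall probability at least $1-e^{-L}\ge1-\eps$,
\begin{align*}
\TV(\widehat p,p)=O\bigl(\sqrt{Lke^{-L}}\bigr)\le\eps\,.\tag*{\qed}
\end{align*}

\subsection{Proof of Corollary~\ref{cor:cluster}}
\emph{Part (a).} Run Algorithm~\ref{alg:learn} with $L=L_0+4\log(2d/(w\eps))$. Since $k\le1/w$, this is admissible, and all components are heavy. The density $q$ of the final fit has $\KL(\gamma_i\|q)\le\log(1/w)+6$ for every $i$. For a triple of samples, list the point
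\begin{align*}
\mathsf D_q\bigl(x,\ \|x'-x''\|^2/(2d)\bigr)\,.
\end{align*}
By \eqref{eq:pair} and Lemma~\ref{lem:denoise}, it lies within $C\sigma_i\sqrt{\log(2/w)}$ of $\mu_i$ with probability at least $c_0w^3/2$. With $O(w^{-3}\log(2k/\eps))$ triples, all means are covered except with probability $\eps/4$.

\emph{Part (b).} Let $\ell\defeq\log(2/(w\eps))$. Project all further samples onto the span of the list. The result is a spherical mixture with the same variances, in dimension $e^{O(\ell)}$. By (a), the projection moves $\mu_i$ by at most $C\sigma_i\sqrt\ell$, so the separation still holds with $C_0/2$ in place of $C_0$. We reuse $d,p,\mu_i$ for the projected mixture.

Let $\alpha\defeq e^{-C_1\ell}$. We choose the absolute constant $C_1$ large, and then $C_0$ large in terms of $C_1$. By Theorem~\ref{thm:main}, obtain $\widehat p$ with $\TV(\widehat p,p)\le w\alpha^3/16$. Markov's inequality gives
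\begin{align*}
\gamma_i\bigl(|\widehat p/p-1|>\alpha/4\bigr)&\le\alpha^2/2\,,\\
\gamma_i\bigl(\gamma_j/\gamma_i>w\alpha/4\bigr)&\le\frac2{\sqrt{w\alpha}}\int\sqrt{\gamma_i\gamma_j}\le\frac2{\sqrt{w\alpha}}\exp\Bigl(-\frac{\|\mu_i-\mu_j\|^2}{4(v_i+v_j)}\Bigr)\le\frac{\alpha^2}{2k}\quad(j\ne i)\,.
\end{align*}
Hence the set $E_i\defeq\{|\log\widehat p-\log(w_i\gamma_i)|>\alpha\}$ has $\gamma_i(E_i)\le\alpha^2$. By the Cauchy--Schwarz inequality, its measure under any translate of $\gamma_i$ by at most $\sigma_i$ is at most $2\alpha$.

We now read off the parameters by finite differences. Let $\mathcal T$ be the set of values $\sqrt{\widehat v}/2$ from $O(w^{-2}\log(2k/\eps))$ pairs of samples. By \eqref{eq:pair}, except with probability $\eps/8$, it meets $[\sigma_i/3,\sigma_i]$ for every $i$. Let $x\sim\gamma_i$, and let $e_a$ be the coordinate vectors. Except with probability $O(d|\mathcal T|\alpha)$, we have $\|x-\mu_i\|\le\sigma_i\alpha^{-1/2}$, and none of the points $x$ and $x\pm\tau e_a$, with $\tau\in\mathcal T$ and $\tau\le\sigma_i$, lies in $E_i$. Call such an $x$ \emph{good}. For good $x$ and these $\tau$,
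\begin{align*}
\bigl|2\log\widehat p(x)-\log\widehat p(x+\tau e_1)-\log\widehat p(x-\tau e_1)-\tau^2/v_i\bigr|&\le4\alpha\,,\\
\bigl|\log\widehat p(x+\tau e_a)-\log\widehat p(x-\tau e_a)-2\tau\langle\mu_i-x,e_a\rangle/v_i\bigr|&\le2\alpha\,.
\end{align*}
Choose the smallest $\tau\in\mathcal T$ for which the second difference in the first line is at least $1/10$. Then $\sigma_i/4\le\tau\le\sigma_i$. The first line gives an estimate $\widehat\sigma(x)=(1+O(\alpha))\,\sigma_i$. The second then gives an estimate $\widehat\mu(x)$ with
\begin{align*}
\|\widehat\mu(x)-\mu_i\|=O(\alpha)\,\bigl(\|x-\mu_i\|+\sigma_i\sqrt d\bigr)\le\sigma_i\,.
\end{align*}
Two good samples therefore come from the same component if and only if $\|\widehat\mu(x)-\widehat\mu(x')\|\le4\widehat\sigma(x)$.

Draw $O(w^{-1}\log(2k/\eps))$ representatives. Except with probability $\eps/4$, they are all good and include every component. Group them by this test, and classify a new sample by the same test. The classifier errs only on samples that are not good, which have probability at most $\eps$ under each component. \qed

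\subsection{Proof of Corollary~\ref{cor:intrinsic}}
Suppose that Theorem~\ref{thm:main}, run at accuracy $\eps/2$, uses at most $(2dk/\eps)^{C_2}$ samples, with $C_2\ge1$. Put $D\defeq d+2$, $C\defeq3C_2+3$ and $\delta\defeq D^{-C}$, so that $4d\delta\le D^{-3C_2}$. Partition the range of $(X,\sigma^2)$ into
\begin{align*}
k_0=O\bigl(e^{\mathsf k}\delta^{-1}\log(2\sigma_{\max}/\sigma_{\min})\bigr)
\end{align*}
cells, on each of which, after a translation and a scaling, $\|X\|\le\delta$ and $|\sigma^2-1|\le\delta$. By Lemma~\ref{lem:moments}, for each $m\ge1$ the law of $Y$ is within $O(D^{-3C_2m})$ in total variation of a mixture of $k_0D^m$ spherical Gaussians.

Take the least $m$ with $D^m\ge C_3dk_0/\eps$, for a large constant $C_3$, and run the algorithm with $k=k_0D^m$. This $k$ is polynomial in the stated parameters. The algorithm uses at most $D^{2C_2m}$ samples. They can be coupled to samples from the finite mixture except with probability $O(D^{-C_2m})\le\eps/2$. The approximation error is also at most $\eps/2$. \qed

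\subsection{Proof of Proposition~\ref{prop:hard}}
Map $b\in\{\pm1\}^d$ to $x_a=(b_a|u_a|+z_a)/\sqrt2$, where $u,z$ are independent standard Gaussian vectors. The uniform law is mapped to $\gamma_{0,1}$. Let $g(x_a)\defeq\E[b_a\mid x_a]$ under that law; this function is not zero. The parity law is mapped to
\begin{align*}
p(x)=\gamma_{0,1}(x)\Bigl(1+\frac12\prod_{a\in I}g(x_a)\Bigr)\,,\qquad\TV(p,\gamma_{0,1})=\eps_r\defeq\tfrac14\,(\E|g|)^r>0\,.
\end{align*}
Under $p$, the coordinates outside $I$ are standard Gaussian and independent of the others. The coordinates in $I$ form a location mixture of Gaussians with variance $1/2$, and the mixing law has Gaussian tails. Truncate it to $[-\log d,\log d]^r$, and cut this cube into cells of diameter at most $1/(12r)$. Apply Lemma~\ref{lem:moments} in dimension $r$ to each rescaled cell, with $m=\lceil\log^2d\rceil$. It follows that $p$ is within $d^{-\omega(1)}$ of a mixture of $(\log d)^{O(r)}$ Gaussians with a common diagonal covariance.

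For large $d$, run the assumed algorithm with $k=d$ and accuracy $\eps_r/4$. It uses $O_r(d^C)$ samples, too few to notice the approximation. Then estimate $\TV(\widehat p,\gamma_{0,1})=\int(1-\widehat p/\gamma_{0,1})_+\dd\gamma_{0,1}$ by sampling, and compare it with $\eps_r/2$. \qed

\section{Technical results}
The following is a standard moment-matching argument \citep[cf.][]{GV01}.

\begin{lemma}\label{lem:moments}
Let $\pi$ be a probability measure on $\{(\mu,v):\|\mu\|\le\delta,\ |v-1|\le\delta\}$, where $4d\delta\le1/2$. For each $m\ge1$ there is a probability measure $\pi'$ with at most $(d+2)^m$ atoms, all in the support of $\pi$, such that
\begin{align*}
\Bigl\|\int\gamma_{\mu,v}\dd(\pi-\pi')(\mu,v)\Bigr\|_{L^1}=O\bigl((4d\delta)^m\bigr)\,.
\end{align*}
The number of atoms is also at most $(m+1)^{d+1}$.
\end{lemma}
\begin{proof}
There are $\binom{d+1+m}m$ monomials of degree at most $m$ in $(\mu,v-1)$, and this number obeys both bounds. By Carath\'eodory's theorem, some $\pi'$ with at most that many atoms in the support of $\pi$ gives all these monomials the same integrals as $\pi$.

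Fix $(\mu,v)$ in the support. For complex $z$ with $|z|\le1/(4d\delta)$, put $v_z\defeq1+z(v-1)$ and
\begin{align*}
g_z(x)\defeq(2\pi v_z)^{-d/2}\exp\Bigl(-\frac{\|x\|^2-2z\langle\mu,x\rangle+z^2\|\mu\|^2}{2v_z}\Bigr)\,.
\end{align*}
Here $|v_z-1|\le1/(4d)$ and $|z|\,\|\mu\|\le1/4$. Thus $|v_z|^{-d/2}=O(1)$ and $\operatorname{Re}(1/v_z)\ge1-1/(3d)$, and Gaussian integration gives $\|g_z\|_{L^1}=O(1)$. By Cauchy's formula, the $s$-th Taylor coefficient of $g_z$ in $z$ has $L^1$ norm $O((4d\delta)^s)$. For each $x$, this coefficient is a homogeneous polynomial of degree $s$ in $(\mu,v-1)$. Now set $z=1$ and integrate against $\pi-\pi'$. The terms with $s\le m$ cancel, and the others form a geometric series.
\end{proof}

\end{document}
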